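# A SHORT PROOF OF THE EINMAHL–MASON LAW OF THE ITERATED LOGARITHM IN THE TAILS

Claude

*Autonomous unpublished manuscript*

Einmahl and Mason (1988) described the almost sure size of the uniform empirical process on $[0,1]^d$, weighted by a power of the volume, over rectangles of volume at most $k_n/n$, where $k_n$ is nondecreasing. We give a short, self-contained proof of their main theorem. The upper bound comes from one martingale inequality and a union bound, and the lower bound from counting points in disjoint boxes. When their series converges and $k_n/n\downarrow0$, the proof gives the exact constant in every dimension without further assumptions. Their three companion theorems follow by modifying the same argument.

*Key words and phrases.* Weighted empirical process, law of the iterated logarithm, reverse martingale.

## 1. Preliminaries and statements of the theorems

Consider independent random points $X_1,X_2,\dots$, each uniformly distributed on $[0,1]^d$, where $d\ge1$. Vectors are compared coordinatewise, and $|t|=t_1\cdots t_d$. Put

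$$N_n(t)=\#\{i\le n: X_i\le t\},\qquad S_n(t)=N_n(t)-n|t|,$$

so that $n^{-1/2}S_n$ is the uniform empirical process. We assume throughout that

$$0<k_n\le n\quad\text{and}\quad k_n\text{ is nondecreasing}, \tag{K}$$

and write $p_n=k_n/n$ and $L_n=\log\log n$ for $n\ge3$. For $0<\nu\le\frac12$ and $\gamma=\frac12-\nu$, we study

$$T_n=\sup_{0<|t|\le p_n}\frac{|S_n(t)|}{k_n^{\nu}L_n^{1/2}(n|t|)^{\gamma}}. \tag{1.1}$$

This is $D_{n,\nu}(k_n)/L_n^{1/2}$ in the notation of Einmahl and Mason (1988).

For the standardized process, which corresponds to $\nu=0$, series criteria were found by Csáki (1975) for $d=1$ and by Einmahl and Mason (1985) for general $d$. Einmahl and Mason (1988) treated $0<\nu\le\frac12$. For $\nu<\frac12$, their upper bound uses three ranges of $|t|$. The lowest requires a combinatorial analysis of first boundary crossings, and the other two rely on inequalities of Einmahl (1987). Their lower bound is quoted from Alexander (1987) and, for $d=1$, Kiefer (1972). Later, Einmahl (1992) allowed general weights in dimension one. Giné and Koltchinskii (2006) studied ratio-type suprema through Talagrand's inequality, with bounds involving unspecified constants.

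To state the main theorem, define for $\nu<\frac12$

$$a_n=n^{-1}\big(k_n^{\nu}L_n^{1/2}\big)^{-1/\gamma}.$$

The denominator in (1.1) is then $(|t|/a_n)^\gamma$, and (K) gives $na_n\downarrow0$. When $p_n\to0$, let

$$\alpha=\limsup_{n\to\infty}\frac{\log\log(1/p_n)}{L_n}\in[0,1],\qquad \kappa=1+\alpha(d-1).$$

**THEOREM 1.** *Suppose that $0<\nu<\frac12$.*

(i) *If $\sum_n a_n(\log(1/a_n))^{d-1}=\infty$, then $\limsup T_n=\infty$ a.s.*

(ii) *If this series converges and $p_n\downarrow0$, then $\limsup T_n=(2\kappa)^{1/2}$ a.s.*

Since $1\le\kappa\le d$, part (ii) contains both parts (ii) and (iii) of Theorem 1 in Einmahl and Mason (1988). For $d>1$, they obtain the exact constant when the ratio defining $\alpha$ converges, and the upper bound $(2d)^{1/2}$ otherwise.

The next three statements contain their Theorems 2, 3 and 4. For $0<c<\infty$, let $\beta_c$ be the root greater than $1$ of $\beta\log\beta-\beta+1=1/c$.

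**THEOREM 2.** *Suppose that $\nu=\frac12$ and $k_n/L_n\to c\in[0,\infty]$. If $c=0$ or $c=\infty$, suppose also that $p_n\downarrow0$. Then, almost surely,*

$$\limsup_{n\to\infty}T_n=\begin{cases}\infty,&c=0,\\ c^{1/2}(\beta_{c/d}-1),&0<c<\infty,\\ (2\kappa)^{1/2},&c=\infty.\end{cases}$$

For $d=1$ and a fixed integer $r\ge1$, define $T_n^{(r)}$ by restricting (1.1) to those $t$ with $N_n(t)\ge r$. An empty supremum is zero.

**THEOREM 3.** *Suppose that $d=1$ and $0<\nu<\frac12$.*

(i) *If $\sum_n n^{r-1}a_n^r=\infty$, then $\limsup T_n^{(r)}=\infty$ a.s.*

(ii) *If this series converges and $p_n\downarrow0$, then $\limsup T_n^{(r)}=2^{1/2}$ a.s.*

**THEOREM 4.** *For $d=1$, Theorem 2 also holds with $T_n^{(r)}$ in place of $T_n$.*

**REMARK.** Two observations shorten the proof of Theorem 1. First, after discarding a region that contains no sample points, a single exponential bound handles all remaining volumes, so first crossings need not be examined. Second, the centered count in a box is bounded by $T_n$ itself, through inclusion–exclusion. This yields the lower bound with no remainder to estimate. Neither half needs a growth estimate for $k_n$.

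The ingredients are classical. The reverse martingale $N_n(t)/t$ can be found in Shorack and Wellner (1986), the iteration of Doob's inequality is due to Cairoli (1970), and the exponent in Lemma 1 is that of Bennett (1962). Splitting a tail bound into Gaussian and polynomial terms is in the spirit of Fuk and Nagaev (1971). Geometric grids, and the use of one exceptionally small observation in part (i), appear in Einmahl and Mason (1988). Nearly disjoint sets underlie the lower bounds of Alexander (1987). We also use the negative dependence of multinomial counts [Mallows (1968)] and the second moment form of the Borel–Cantelli lemma [Erdős and Rényi (1959)]. What we need from these sources is proved below.

## 2. Proofs

We first prove Theorem 1, and then give the changes needed for Theorems 3, 2 and 4. The letter $C$ denotes positive constants that may depend on fixed parameters, but not on running indices.

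**PROOF OF THEOREM 1(i).** Since $-\log|X_1|$ has a gamma distribution with shape $d$, for each fixed $b>0$ we have

$$P(|X_1|\le ba)\asymp a(\log(1/a))^{d-1}\qquad\text{as }a\downarrow0. \tag{2.1}$$

Fix $0<\varepsilon<1$. By (2.1) and the second Borel–Cantelli lemma, almost surely $0<|X_n|\le\varepsilon a_n$ infinitely often. For large $n$ we have $a_n\le p_n$, because $na_n\to0$. Taking $t=X_n$ in (1.1) therefore gives $T_n\ge(1-na_n)\varepsilon^{-\gamma}$ infinitely often. Let $\varepsilon\downarrow0$. □

For part (ii), define for $x,u>0$

$$H(x,u)=\int_0^u\log(1+v/x)\,dv=(x+u)\log(1+u/x)-u.$$

Concavity of the logarithm and $z/(1+z)\le\log(1+z)\le z$ give

$$\frac{u^2}{2(x+u)}\le\frac u2\log\Big(1+\frac ux\Big)\le H(x,u)\le\frac{u^2}{2x}. \tag{2.2}$$

**LEMMA 1.** *If $s\in(0,1]^d$, $m\in\mathbb N$, $x\ge m|s|$ and $u>0$, then*

$$P\Big(\max_{n\le m}\ \sup_{t\ge s}\frac{|s|}{|t|}\,|S_n(t)|\ge u\Big)\le 2\cdot4^{d+1}e^{-H(x,u)}.$$

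**PROOF.** The process $M_n(t)=|s|S_n(t)/|t|$ is a martingale in $n$. It is also a reverse martingale in each coordinate $t_l$. Indeed, for $U$ uniform on $[0,1]$ and $0<v\le w\le1$,

$$E\big(v^{-1}1_{\{U\le v\}}\mid \max(U,w)\big)=w^{-1}1_{\{U\le w\}}.$$

We may thus use the decreasing $\sigma$-fields generated by the variables $\max(X_{il},t_l)$ and all the $X_{il'}$ with $l'\ne l$.

None of these $d+1$ filtrations depends on the other parameters. Hence, for real $\theta$, a maximum of $e^{\theta M_n(t)/2}$ over some of the parameters is a submartingale (forward or reverse) in each remaining one. Applying Doob's $L^2$ inequality once for each parameter, we obtain

$$E\max_{n\le m}\sup_{t\ge s}e^{\theta M_n(t)}\le4^{d+1}Ee^{\theta S_m(s)}\le4^{d+1}\exp\big(x(e^{|\theta|}-1-|\theta|)\big).$$

Here one first restricts $t$ to finite product grids and then uses right continuity and monotone convergence. Markov's inequality with $\theta=\pm\log(1+u/x)$ finishes the proof. □

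**PROOF OF THEOREM 1(ii): THE UPPER BOUND.** Fix $1<\rho<2$ and $\sigma>\kappa$, and put $\lambda=\rho(2\sigma)^{1/2}>1$. We show that, for large $m$,

$$P\Big(\max_{m\le n\le\rho m}T_n>\rho^d\lambda\Big)\le Cma_m\Big(\log\frac1{a_m}\Big)^{d-1}+C\Big(\log\frac1{p_m}\Big)^{d-1}(\log m)^{-\sigma}. \tag{2.3}$$

Write $a=a_m$ and $p=p_m$. As $a_n$ and $p_n$ are nonincreasing, the event in (2.3) implies

$$|S_n(t)|>\rho^d\lambda(|t|/a)^\gamma\quad\text{for some }n\le\rho m\text{ and }0<|t|\le p. \tag{2.4}$$

Let $B=2^{d+1/\gamma}$. By (2.1), the probability that $|X_i|\le Ba$ for some $i\le\rho m$ is bounded by the first term in (2.3). Outside this event, every $t$ with $|t|\le Ba$ satisfies

$$|S_n(t)|=n|t|\le\rho maB^{1-\gamma}(|t|/a)^\gamma.$$

Since $ma\to0$, such a point cannot satisfy (2.4) when $m$ is large.

If (2.4) holds with $|t|>Ba$, choose $s\in\{\rho^{-1},\rho^{-2},\dots\}^d$ with $s\le t\le\rho s$, and put $y=|s|$. Then $2^{1/\gamma}a\le y\le p$, and the event in Lemma 1 occurs for the sample size $\lfloor\rho m\rfloor$, with

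$$x=\rho my,\qquad u=\lambda(y/a)^\gamma\ge2.$$

We bound $e^{-H(x,u)}$ using (2.2). If $1+u/x\le\rho$, then

$$H(x,u)\ge\frac{u^2}{2\rho x}=\sigma L_m(p/y)^{2\nu}.$$

For $z\ge1$ and $\sigma L_m\ge1$ we have $e^{-\sigma L_mz}\le e^{-\sigma L_m}/z$, so in this case

$$e^{-H(x,u)}\le(\log m)^{-\sigma}(y/p)^{2\nu}. \tag{2.5}$$

If $1+u/x>\rho$, then $u\ge2$ and $x=\rho ma(u/\lambda)^{1/\gamma}$ give

$$e^{-H(x,u)}\le(1+u/x)^{-u/2}\le\frac xu\,\rho^{1-u/2}\le\frac{Cma}{u}\le Cma\,(a/y)^\gamma. \tag{2.6}$$

The volume $y$ runs through powers of $1/\rho$, and at most $C(\log(1/y))^{d-1}$ grid points have volume $y$. Summing (2.5) and (2.6) over the grid, and using

$$\sum_{y\le p}\Big(\log\frac1y\Big)^{d-1}\Big(\frac yp\Big)^{2\nu}\le C\Big(\log\frac1p\Big)^{d-1},\qquad \sum_{y\ge a}\Big(\log\frac1y\Big)^{d-1}\Big(\frac ay\Big)^{\gamma}\le C\Big(\log\frac1a\Big)^{d-1},$$

we obtain (2.3).

Now take $m=\lceil\rho^j\rceil$, $j\ge1$. The intervals $[m,\rho m]$ cover all large integers. The first term in (2.3) is summable in $j$ by Cauchy condensation, because $a_n(\log(1/a_n))^{d-1}$ is summable and eventually decreasing. The second is at most $j^{\kappa-1-\sigma+o(1)}$, which is also summable. Hence $\limsup T_n\le\rho^{d+1}(2\sigma)^{1/2}$ a.s. Let $\rho\downarrow1$ and $\sigma\downarrow\kappa$. □

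The lower bound uses a standard binomial estimate.

**LEMMA 2.** *Let $Y$ be binomial with $\ell$ trials and mean $\mu>0$, and let $u>0$. If $u^2/(\mu+u)\to\infty$ and $(\mu+u)/\ell\to0$, then*

$$P(Y\ge\mu+u)\ge\exp\big(-(1+o(1))H(\mu,u)\big).$$

**PROOF.** Put $v=\mu+u$, so that $v\to\infty$ and $v^{1/2}=o(u)$. For integers $i\in[v,v+v^{1/2}]$, Stirling's formula gives $P(Y=i)\ge C^{-1}v^{-1/2}e^{-g(i)}$, where

$$g(z)=z\log\frac z\mu+(\ell-z)\log\frac{\ell-z}{\ell-\mu}.$$

Both $g(z)$ and $H(\mu,z-\mu)$ vanish at $\mu$, together with their first derivatives. Their second derivatives are $1/z+1/(\ell-z)$ and $1/z$, whose ratio tends to $1$ uniformly on $[\mu,2v]$. Therefore

$$g(i)\le(1+o(1))H(\mu,u+v^{1/2})\le(1+o(1))H(\mu,u),$$

since $H(\mu,bu)\le b^2H(\mu,u)$ for $b\ge1$. Sum over $i$. The constant factor is absorbed because $H(\mu,u)\to\infty$ by (2.2). □

**PROOF OF THEOREM 1(ii): THE LOWER BOUND.** Fix an integer $R\ge2$, put $\tau=(1-1/R)^{d+1}$, and fix $0<\lambda<(2\tau\kappa)^{1/2}$. For $n=R^j$ with $j$ large, let

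$$G_j=\big\{t\in(0,1]^d:\ |t|=p_n,\ \ t_1,\dots,t_{d-1}\in\{1,R^{-1},R^{-2},\dots\}\big\}.$$

The boxes $(t/R,t]$, $t\in G_j$, are disjoint, and $\#G_j\asymp(\log(1/p_n))^{d-1}$. The count

$$Y_{j,t}=\#\{n/R<i\le n:\ X_i\in(t/R,t]\}$$

is binomial with $\ell=n-n/R$ trials and mean $\mu=\tau k_n$. Put

$$u=\lambda(k_nL_n)^{1/2},\qquad A_{j,t}=\{Y_{j,t}\ge\mu+u\}.$$

The hypotheses of Lemma 2 follow from (K) and $p_n\to0$. By (2.2) and the choice of $\lambda$,

$$\limsup_{j\to\infty}H(\mu,u)/L_n<\kappa. \tag{2.7}$$

We deduce from (2.7) that almost surely infinitely many of the events $A_{j,t}$ occur. Lemma 2 provides $0<\sigma<\kappa$ with $P(A_{j,t})\ge j^{-\sigma}$ for large $j$. Since $p_n$ is nonincreasing, for large $m$ the indices $\log_Rm\le j\le2\log_Rm$ contribute at least

$$C^{-1}(\log(1/p_m))^{d-1}(\log m)^{1-\sigma}$$

to $\sum_{j,t}P(A_{j,t})$. This quantity is unbounded in $m$ by the definition of $\kappa$, so the sum diverges.

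Events with different $j$ are independent. For distinct $t,t'\in G_j$, the conditional law of $Y_{j,t'}$ given $Y_{j,t}$ is binomial with $\ell-Y_{j,t}$ trials and a fixed success probability. It is stochastically decreasing in $Y_{j,t}$, and so

$$P(A_{j,t}\cap A_{j,t'})\le P(A_{j,t})P(A_{j,t'}).$$

The number $Z_J$ of events with $j\le J$ that occur thus satisfies $\operatorname{Var}Z_J\le EZ_J\to\infty$. Chebyshev's inequality gives $P(Z_J\le EZ_J/2)\to0$. As $Z_J$ is nondecreasing, $Z_J\to\infty$ a.s.

It remains to compare $Y_{j,t}$ with $T_n$. By inclusion–exclusion,

$$Y_{j,t}-\mu=S_n(t)+\sum_{(n',t')\ne(n,t)}\pm S_{n'}(t'), \tag{2.8}$$

where $(n',t')$ runs through the vertices of $(n/R,n]\times(t/R,t]$. A vertex obtained by dividing $q$ of the $d+1$ coordinates of $(n,t)$ by $R$ has $n'|t'|=R^{-q}k_n$. Also $|t'|\le p_n\le p_{n'}$ and $k_{n'}\le k_n$, so (1.1) gives

$$|S_{n'}(t')|\le T_{n'}R^{-q\gamma}(k_nL_n)^{1/2}. \tag{2.9}$$

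Summing over all vertices, we find that on $A_{j,t}$

$$\lambda\le(1+R^{-\gamma})^{d+1}\max(T_n,T_{n/R}).$$

Hence $\limsup T_n\ge\lambda(1+R^{-\gamma})^{-d-1}$ a.s. Let $\lambda\uparrow(2\tau\kappa)^{1/2}$ and then $R\to\infty$. This completes the proof of Theorem 1. □

**PROOF OF THEOREM 3(i).** Fix $0<\varepsilon<1$. For $n=2^j$, consider the event that exactly $r$ of the points $X_i$, $n/2<i\le n$, lie in $(0,\varepsilon a_n]$. These events are independent, with probabilities asymptotic to $(\varepsilon na_n/2)^r/r!$. By condensation these probabilities have infinite sum. Taking $t=\varepsilon a_n$ shows that almost surely $T_n^{(r)}\ge(r-na_n)\varepsilon^{-\gamma}$ infinitely often. Let $\varepsilon\downarrow0$. □

**PROOF OF THEOREM 3(ii).** In the proof of (2.3), take $B=2(2r)^{1/\gamma}$, so that $u\ge2r$. Outside an event of probability at most $(\rho mBa)^r$, we have $N_n(Ba)<r$ for all $n\le\rho m$, and the points $t\le Ba$ do not enter the supremum. Replace (2.6) by

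$$e^{-H(x,u)}\le(x/u)^r\rho^{r-u/2}\le C(ma)^r(a/y)^\gamma.$$

This gives (2.3) for $T_n^{(r)}$ with first term $C(ma_m)^r$, which is summable along $m=\lceil\rho^j\rceil$. The upper bound follows.

For the lower bound, (2.9) holds with $T_{n'}^{(r)}$ at every vertex as soon as $N_{n/R}(p_n/R)\ge r$. Since $na_n$ decreases,

$$(na_n)^r\sum_{i=3}^n i^{-1}\le\sum_{i\ge3}i^{r-1}a_i^r<\infty,$$

and therefore $k_n/L_n\to\infty$. Lemma 1, with $x=k_n/R^2$ and $u=x/2$, gives

$$P\big(N_{n/R}(p_n/R)<r\big)\le Ce^{-x/12}$$

for large $n=R^j$. This is summable in $j$, so the preceding lower bound argument applies. □

**PROOF OF THEOREM 2.** If $0<c<\infty$, we may take $k_n=cL_n$, since $\sup_{|t|\le k_n/n}|S_n(t)|$ is nondecreasing in $k_n$ and the asserted value is continuous in $c$. Then $\kappa=d$. In all cases we may thus assume $p_n\downarrow0$.

Let $I(\lambda)$ equal $0$, $H(c,\lambda c^{1/2})$ or $\lambda^2/2$, according as $c=0$, $0<c<\infty$ or $c=\infty$. The homogeneity of $H$, its explicit form and (2.2) give

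$$H\big(bk_n,\lambda(k_nL_n)^{1/2}\big)/L_n\to bI(\lambda/b),\qquad b,\lambda>0. \tag{2.10}$$

The value asserted in the theorem is $\Lambda=\sup\{\lambda>0:I(\lambda)<\kappa\}$.

For the upper bound, let $c>0$ and $\lambda>\Lambda$. For $\rho>1$ close to $1$, choose $\sigma$ with $\kappa<\sigma<\rho I(\lambda/\rho)$. Use the grid from the proof of (2.3), now with all volumes $y\le p=p_m$, and apply Lemma 1 with $x=\rho my$ and $u=\lambda(k_mL_m)^{1/2}$. For large $m$ and all $x\le\rho k_m$,

$$-x\frac{\partial H}{\partial x}(x,u)=\int_0^u\frac{v\,dv}{x+v}\ge\frac{u^2}{2(\rho k_m+u)}\ge1.$$

Integrating in $x$ and using (2.10), we get

$$e^{-H(x,u)}\le(y/p)e^{-H(\rho k_m,u)}\le(y/p)(\log m)^{-\sigma}.$$

Summation over the grid gives (2.3) without its first term. As before, $\limsup T_n\le\Lambda$ a.s.

For the lower bound, we prove that

$$\limsup_{n\to\infty}\ \sup_{|t|=p_n}\frac{S_n(t)}{(k_nL_n)^{1/2}}\ge\Lambda\quad\text{a.s.} \tag{2.11}$$

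Fix $0<\lambda<\Lambda$. For large $R$, (2.10) implies (2.7), so almost surely infinitely many $A_{j,t}$ occur. If $c=0$, then on $A_{j,t}$

$$S_n(t)\ge Y_{j,t}-k_n\ge(\lambda-o(1))(k_nL_n)^{1/2},$$

which proves (2.11).

If $c>0$, fix $\varepsilon>0$ and take $R$ so large that also $I(R\varepsilon)/R>d$. Every vertex $(n',t')\ne(n,t)$ in (2.8) has $n'|t'|\le k_n/R$. By Lemma 1 and (2.10),

$$P\big(|S_{n'}(t')|\ge\varepsilon(k_nL_n)^{1/2}\big)\le j^{-I(R\varepsilon)/R+o(1)}.$$

There are $O(j^{d-1})$ such vertices for each $j$, so almost surely only finitely many of these events occur. By (2.8), the left side of (2.11) is at least $\lambda-2^{d+1}\varepsilon$. Let $\varepsilon\downarrow0$ and $\lambda\uparrow\Lambda$. □

**PROOF OF THEOREM 4.** The same reduction to $k_n=cL_n$ applies when $0<c<\infty$. The upper bound follows from $T_n^{(r)}\le T_n$. Along a subsequence realizing the lim sup in (2.11), we have $N_n(p_n)\ge S_n(p_n)\to\infty$. Thus $t=p_n$ is eventually admissible for $T_n^{(r)}$ along that subsequence, and (2.11) gives the lower bound. □

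## REFERENCES

ALEXANDER, K. S. (1987). Rates of growth and sample moduli for weighted empirical processes indexed by sets. *Probab. Theory Related Fields* **75** 379–423.

BENNETT, G. (1962). Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.* **57** 33–45.

CAIROLI, R. (1970). Une inégalité pour martingales à indices multiples et ses applications. *Séminaire de Probabilités IV. Lecture Notes in Math.* **124** 1–27. Springer, Berlin.

CSÁKI, E. (1975). Some notes on the law of the iterated logarithm for empirical distribution function. *Colloq. Math. Soc. János Bolyai* **11** 47–58.

EINMAHL, J. H. J. (1987). A general form of the law of the iterated logarithm for the weighted multivariate empirical distribution function. *Statist. Probab. Lett.* **5** 181–185.

EINMAHL, J. H. J. (1992). The a.s. behavior of the weighted empirical process and the LIL for the weighted tail empirical process. *Ann. Probab.* **20** 681–695.

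EINMAHL, J. H. J. and MASON, D. M. (1985). Bounds for weighted multivariate empirical distribution functions. *Z. Wahrsch. verw. Gebiete* **70** 563–571.

EINMAHL, J. H. J. and MASON, D. M. (1988). Laws of the iterated logarithm in the tails for weighted uniform empirical processes. *Ann. Probab.* **16** 126–141.

ERDŐS, P. and RÉNYI, A. (1959). On Cantor's series with convergent $\sum1/q_n$. *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.* **2** 93–109.

FUK, D. KH. and NAGAEV, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* **16** 643–660.

GINÉ, E. and KOLTCHINSKII, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.* **34** 1143–1216.

KIEFER, J. (1972). Iterated logarithm analogues for sample quantiles when $p_n\downarrow0$. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1** 227–244.

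MALLOWS, C. L. (1968). An inequality involving multinomial probabilities. *Biometrika* **55** 422–424.

SHORACK, G. R. and WELLNER, J. A. (1986). *Empirical Processes with Applications to Statistics.* Wiley, New York.
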